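# Rationalizable Implementation in Finite Environments with Best Responses to All Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general mechanisms that make a social choice function a consequence of common knowledge of rationality use integer games, in which some beliefs admit no best response. We show how to remove this defect when there are finitely many types and outcomes, lotteries are allowed, and a non-indifference assumption holds. Suppose a function is implemented by a mechanism in which each type has a non-rationalizable message and a best response to every belief over the rationalizable messages. Then it is implemented by a countable, bounded mechanism with best responses to *all* beliefs. No transfers are needed. In this mechanism the local and global eliminations of never best responses, and of messages strictly dominated by mixtures, reach the same outcome in $\omega$ rounds. For some functions no finite number of rounds suffices.

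## 1 Introduction

In a strategic game with arbitrary strategy sets, common knowledge of rationality amounts to a possibly transfinite elimination of strategies. Apt [Apt07a] proved this for every monotonic notion of rationality. In that generality the choice of notion matters. One can eliminate never best responses or strictly dominated strategies, and one can compare a strategy with all initial strategies ('globally') or with the remaining ones ('locally'). In infinite games the outcomes can differ and can be empty, see [Lip94], [DS02], [CLL07] and [Apt07b].

Infinite strategy sets are central to the converse problem, in which the game is designed. Which social choice functions can be made a consequence of common knowledge of rationality? This problem of rationalizable implementation is studied in [BMT11], [JKL22] and [Xio23] for complete information, and in [BM11], [OT12] and [KSS24] for incomplete information. Following [Mas99], the general constructions use integer games. Unwanted beliefs are then excluded because a player who holds them has no rational choice at all. Objections to such devices go back to [Jac92] and [JPS94], where boundedness and the existence of best responses are put forward as requirements on a mechanism.

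The main known remedies restrict the environment. In [AM92] finite mechanisms achieve approximate implementation when small individual fines are available. The results closest to ours are in [CKSX21] and [CKSX22], where finite mechanisms achieve exact implementation under complete information using lotteries and transfers. In general, however, finite mechanisms implement less than infinite ones (see [Jac92] and Theorem 6 below). So it is natural to ask whether the extra power comes from the missing best responses.

In this paper we show that it does not, in the following sense. We consider two or more players, finitely many types and outcomes, lotteries, and the non-indifference assumption **N** of Section 2. Information can be complete, Bayesian or belief-free. Call a mechanism *proper* if each type has a message that is not rationalizable. Then the following classes of social choice functions coincide (Theorem 2):

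- those implemented by a proper mechanism with best responses to the beliefs over the rationalizable messages,
- those that have a certain finite certificate,
- those implemented by a proper, countable and bounded mechanism with best responses to all beliefs.

In the mechanism we construct, each player may use any notion of rationality between global best response and local strict dominance by mixtures. The outcome is always the same and is reached in $\omega$ rounds.

Under complete information, with at least three players and the 'no worst alternative' condition, we deduce that Maskin monotonicity characterizes implementation by bounded mechanisms with best responses to all beliefs. This holds for injective functions in rationalizable strategies, and for finite-valued correspondences in mixed Nash equilibria. We also give an explicit characterization for responsive functions on product type spaces.

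Our mechanism still contains an endless race, although each step of it is now a best response. The results therefore also show that the two requirements above do not exclude such races. For some functions, every implementing mechanism with best responses to all beliefs needs infinitely many rounds of elimination (Theorem 6).

Several ingredients are borrowed. Infinite eliminations that leave nothing appear in [DS02], and the role of best responses in reconciling local and global elimination is studied in [Apt07b]. Letting a player influence the outcome with small probability is a device of [AM92]. Lemma 3 adapts the separation argument of [Pea84], and Lemma 6 adapts the first two rules of Maskin's mechanism. The new ingredient is the outcome function (1), which keeps best responses in existence whether the players' interests agree or conflict.

## 2 Preliminaries

We first fix the terminology for operators and mechanisms.

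### 2.1 Operators

Let $T$ be an operator on a complete lattice with order $\subseteq$ and largest element $\top$. It is **monotonic** if it preserves $\subseteq$, and **contracting** if $T(G)\subseteq G$ for all $G$. An element with $G\subseteq T(G)$ is a **post-fixpoint**.

We put $T^0:=\top$ and $T^{\alpha+1}:=T(T^\alpha)$, and take meets at limit ordinals. For a monotonic or contracting operator this sequence is eventually constant. Its final value $T^\infty$ is the **outcome** of $T$. The first infinite ordinal is $\omega$.

**Tarski's Fixpoint Theorem** [Tar55]. If $T$ is monotonic, then $T^\infty$ is a fixpoint of $T$ that includes every post-fixpoint of $T$.

### 2.2 Environments and mechanisms

An **environment** for $n\ge2$ players consists of

- a finite set $Z$ of outcomes; the elements of $\Delta Z$ are **lotteries**, and $e$ is the uniform one,
- disjoint, finite, non-empty sets $\Theta_1,\dots,\Theta_n$ of **types**, and a set $\Theta^*\subseteq\Theta_1\times\dots\times\Theta_n$,
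- utility functions $u_i:Z\times\Theta^*\to[0,1]$, extended linearly to $\mathbb R^Z$ in the first argument,
- for each type $t_i$, a non-empty compact convex set $\Lambda(t_i)$ of probability distributions over $\{t_{-i}\mid(t_i,t_{-i})\in\Theta^*\}$.

The sets $\Lambda(t_i)$ are belief restrictions in the sense of [BS03]. In the Bayesian case they are singletons, and in the belief-free case they contain all distributions. Under **complete information** each $\Theta_i$ is a copy of a set $\Theta$ of **states** and $\Theta^*$ is the diagonal, which we identify with $\Theta$.

Throughout the paper we assume the following.

**N** For each type $t_i$ there are lotteries $y,y'$ such that $u_i(y,t)>u_i(y',t)$ for all $t\in\Theta^*$ with $i$th component $t_i$.

Under complete information, or with private values, this says only that no type is indifferent among all outcomes.

A **social choice function** is a map $f:\Theta^*\to\Delta Z$. A **mechanism** $H=(M_1,\dots,M_n,g)$ consists of arbitrary non-empty sets of **messages** and a map $g:M_1\times\dots\times M_n\to\Delta Z$. We extend $g$ multilinearly to finite mixtures of messages.

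A **restriction** $G$ assigns to each type $t_i$ a set $G(t_i)\subseteq M_i$. We write $G(t):=G(t_1)\times\dots\times G(t_n)$. Under componentwise inclusion the restrictions form a complete lattice, whose largest element we also denote by $H$.

A **belief of $t_i$ held in $G$** is a countably supported distribution $\nu$ over the pairs $(t_{-i},m_{-i})$ with $m_j\in G(t_j)$ for all $j\ne i$, whose marginal on the types lies in $\Lambda(t_i)$. It is a **point belief** if on its support each $m_j$ is a function of $t_j$. The expected utility of $t_i$ from $m_i$ is
$$U(m_i,\nu):=\mathbb E_\nu\,u_i(g(m_i,m_{-i}),t).$$
A **best response** to $\nu$ is a maximizer of $U(\cdot,\nu)$ over the whole of $M_i$.

## 3 Set up

As in [Apt07a], a notion of rationality for a type $t_i$ is a property $\phi_{t_i}(m,G)$ of a message and a restriction. A finite mixture $\sigma$ **strictly dominates** $m$ **on** $G$ if $U(\sigma,\nu)>U(m,\nu)$ for all beliefs $\nu$ of $t_i$ held in $G$. We use the following properties:

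- $br^g$: $m$ is a best response to some belief held in $G$,
- $pbr^g$: $m$ is a best response to some point belief held in $G$,
- $br^l$: against some belief held in $G$, no element of $G(t_i)$ does better than $m$,
- $msd^g$: no finite mixture over $M_i$ strictly dominates $m$ on $G$,
- $msd^l$: no finite mixture over $G(t_i)$ strictly dominates $m$ on $G$,
- $sd^g$: no element of $M_i$ strictly dominates $m$ on $G$.

A family $\phi$ of properties, one for each type, defines the contracting operator
$$T_\phi(G)(t_i):=\{m\in G(t_i)\mid\phi_{t_i}(m,G)\}.$$
We say that $\phi$ lies **between** $\psi$ and $\psi'$ if $\psi(m,G)\Rightarrow\phi_{t_i}(m,G)\Rightarrow\psi'(m,G)$ for all $t_i$, $G$ and $m\in G(t_i)$. For instance, any assignment of $br^g$, $br^l$, $msd^g$ and $msd^l$ to the types lies between $br^g$ and $msd^l$.

From now on $T$ denotes the monotonic operator $T_{br^g}$. The messages in $T^\infty(t_i)$ are **rationalizable** for $t_i$.

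To discuss the order of elimination, consider decreasing transfinite sequences $(G^\alpha)$ with $G^0=H$ and meets at the limits. We call such a sequence **sound** if no message in $G^\alpha(t_i)\setminus G^{\alpha+1}(t_i)$ is a best response to a belief of $t_i$ held in $G^\alpha$. We call a restriction $G$ **saturated** if each $G(t_i)$ contains all best responses to the beliefs of $t_i$ held in $G$.

**Note 1.** *In a sound sequence, every best response to a belief of $t_i$ held in $G^\alpha$ belongs to $G^{\alpha+1}(t_i)$. In particular each $G^\alpha$ is saturated, and so is $T^\infty$.*

Indeed, the belief is also held in all earlier terms, so the message is removed at none of these stages.

**Definition 1.** A mechanism

- **implements** $f$ if all sets $T^\infty(t_i)$ are non-empty and $g(m)=f(t)$ for all $t\in\Theta^*$ and $m\in T^\infty(t)$,
- is **proper** if $T^\infty(t_i)\ne M_i$ for every type $t_i$,
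- is **total** if every type has a best response to every belief held in $H$,
- is **bounded** if, for every type, each weakly dominated message is weakly dominated by a message that is not weakly dominated.

Here $m'$ weakly dominates $m$ if $U(m',\nu)\ge U(m,\nu)$ for all beliefs held in $H$, with strict inequality for some. Under complete information this gives the boundedness of [Jac92]. □

The next definition describes a global elimination that starts below the top of the lattice.

**Definition 2.** A **skeleton** is a finite mechanism $(C_1\cup D_1,\dots,C_n\cup D_n,h)$ in which $C_i$ and $D_i$ are disjoint and non-empty. Their elements are called **claims** and **objections**, respectively. We denote expected utilities in a skeleton by $V$.

Let $C$ be the restriction that assigns $C_i$ to each type of player $i$. On the restrictions included in $C$ define
$$S(G)(t_i):=\{c\in G(t_i)\mid\text{for some }\nu\text{ held in }G,\ V(c,\nu)\ge V(d,\nu)\text{ for all }d\in D_i\}.$$
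Thus $S^0=C$, and $S^\infty$ is reached in finitely many steps. The skeleton is a **certificate** for $f$ if

**C1** all sets $S^\infty(t_i)$ are non-empty, and $h(c)=f(t)$ for all $t\in\Theta^*$ and $c\in S^\infty(t)$,

**C2** $V(c,\nu)>V(d,\nu)$ for every type $t_i$, all $c\in S^\infty(t_i)$ and $d\in D_i$, and all beliefs $\nu$ of $t_i$ held in $S^\infty$. □

A certificate need not itself implement $f$. The operator $S$ presupposes that nobody expects an objection, whereas objections may well be rationalizable in the skeleton. Our task is to derive this presupposition from common knowledge of rationality.

## 4 Two theorems

Fix a skeleton. For each type $t_i$ take $y,y'$ as in **N** and put $y(t_i):=e+(y-y')/|Z|$, which is a lottery. Choose $\delta\in(0,1]$ such that
$$u_i(y(t_i)-e,t)\ge\delta\quad\text{for all }i\text{ and }t\in\Theta^*.$$
Let $Y$ be the finite set of all lotteries $y(t_i)$. Put $\varepsilon:=\delta/4$ and
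$$K:=\{0\}\cup\{2^{-k}\mid k=0,1,2,\dots\}.$$

For $\kappa\in(0,1/n]$ we define a mechanism $\overline H_\kappa$. A message of player $i$ is a tuple
$$m_i=(c_i,d_i,r_i,x_i,a_i,b_i)\in\overline M_i:=C_i\times D_i\times K\times K\times Y\times Y.$$
Let $\sigma_i$ be the mixture $(1-r_i^2)c_i+r_i^2d_i$. The outcome is
$$g(m):=\Big(1-\kappa\sum_jr_j^2\Big)h(\sigma_1,\dots,\sigma_n)+\kappa\sum_jr_j^2\,q_j(m),\tag{1}$$
where
$$q_j(m):=e+\frac1{3n}\sum_{i\ne j}\Big[\big(r_i+r_i^2(1-x_i^2)\big)(a_i-e)+\varepsilon\,r_i^2x_ix_j^2\,(b_i-e)\Big].$$
The coefficients of the vectors $a_i-e$ and $b_i-e$ in $q_j(m)$ are non-negative and sum to less than 1. So $q_j(m)$ and $g(m)$ are lotteries.

The mechanism we are interested in is $H_\kappa$. It is obtained from $\overline H_\kappa$ by **deleting the messages with $x_i=0$**. We denote its message sets by $M_i$.

The two numbers in a message have different roles. The number $r_i$ measures how far player $i$ departs from his claim. Once somebody else may depart, a small departure yields a first-order gain at a second-order cost. The number $x_i$ is used by those who depart to undercut each other. Its only linear term multiplies a lottery that player $i$ chooses himself, so its optimal value stays positive however he values the others' choices.

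To make this precise, fix a type $t_i$ and a belief $\nu$ held in $\overline H_\kappa$. With all sums taken over $j\ne i$, put
$$W:=\mathbb E_\nu\sum r_j^2,\qquad W':=\mathbb E_\nu\sum r_j^2x_j^2,\qquad X:=\mathbb E_\nu\sum r_j^2x_j\,u_i(b_j-e,t),$$
$$A(a):=\mathbb E_\nu\sum r_j^2\,u_i(a-e,t),\qquad B(b):=\mathbb E_\nu\sum r_j^2x_j^2\,u_i(b-e,t).$$
Then $|X|\le W$, $B(b)\le W'$, $A(y(t_i))\ge\delta W$ and $B(y(t_i))\ge\delta W'$. Collecting terms in (1), we get for $m=(c,d,r,x,a,b)$
$$U(m,\nu)=P_{c,d}(r^2)+\frac\kappa{3n}\Big[\big(r+r^2(1-x^2)\big)A(a)+\varepsilon r^2xB(b)+\varepsilon r^2x^2X\Big].\tag{2}$$
Here $P_{c,d}$ is a polynomial that depends on $\nu$ but not on $x$, $a$ or $b$. The terms with $A$ and $B$ come from the $q_j$ with $j\ne i$, and the term with $X$ comes from $q_i$.

Call a message **plain** if $r=0$. Call a belief plain if it is concentrated on plain messages, that is, if $W=0$. A plain belief $\nu$ induces a belief $\nu^\circ$ over the claims, and (1) gives
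$$\big|\,U(m,\nu)-(1-r^2)V(c,\nu^\circ)-r^2V(d,\nu^\circ)\,\big|\le\kappa r^2.\tag{3}$$

**Lemma 1.** *If $W>0$, then every best response to $\nu$ in $\overline H_\kappa$ has $r>0$ and $x\le W'/(3W)$. If also $W'>0$, then it has $x>0$.*

**Proof.** Let $(c,d,r,x,a,b)$ be a best response. If $r=0$, replace $a$ by $y(t_i)$ and $r$ by a small positive $\rho\in K$. By (2) the gain is at least $\frac\kappa{3n}\delta W\rho-O(\rho^2)$, which is positive. So $r>0$.

The coefficient of $A(a)$ in (2) is then positive. Hence $a$ maximizes $A$, and
$$Q:=A(a)-\varepsilon X\ge(\delta-\varepsilon)W=3\varepsilon W.$$
The part of (2) that depends on $(x,b)$ is a positive multiple of
$$\varepsilon xB(b)-Qx^2.\tag{4}$$
At the optimum (4) is non-negative, since $x=0$ is available. So either $x=0$ or $x\le\varepsilon B(b)/Q\le W'/(3W)$. If $W'>0$, then $b=y(t_i)$ and a small positive $x$ make (4) positive, so the optimal $x$ is not 0. □

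Each $\overline M_i$ is a countable compact metric space and $g$ is continuous. So the beliefs of a type form a compact metrizable set in the weak topology, and $U$ is jointly continuous. In particular $\overline H_\kappa$ is total.

**Lemma 2.** *The mechanism $H_\kappa$ is total, and every best response in $H_\kappa$ is a best response in $\overline H_\kappa$.*

**Proof.** Let $\nu$ be held in $H_\kappa$ and take a best response $m$ to it in $\overline H_\kappa$. If $W>0$, then $W'>0$ because all $x_j$ are positive, so $m\in M_i$ by Lemma 1. If $W=0$, then (2) does not depend on $x$ and we can set $x=1$. In both cases the maximum over $\overline M_i$ is attained in $M_i$. □

Let $\overline T$ be the operator $T_{br^g}$ of $\overline H_\kappa$. The beliefs held in a restriction with closed components form a compact set, so the best responses to them form a closed set. By induction, the components of $\overline T^{\,k}$ are closed for every finite $k$.

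**Lemma 3.** *Let $k$ be finite and let $G\subseteq\overline T^{\,k}$ be a saturated restriction of $H_\kappa$ with non-empty components. Every $m\in G(t_i)\setminus\overline T^{\,k+1}(t_i)$ is strictly dominated on $G$ by a finite mixture over $G(t_i)$ with rational weights.*

**Proof.** Let $\mathcal B$ be the closure of the set of beliefs of $t_i$ held in $G$. It is compact and convex, and its elements are held in $\overline T^{\,k}$. So $m$ is a best response in $\overline H_\kappa$ to no element of $\mathcal B$.

Take $\nu\in\mathcal B$ and beliefs $\nu_l\to\nu$ held in $G$. By Lemma 2 and saturation, there are $m^l\in G(t_i)$ that maximize $U(\cdot,\nu_l)$ over $\overline M_i$. By uniform continuity,
$$U(m^l,\nu)\to\max_{m'\in\overline M_i}U(m',\nu)>U(m,\nu).$$
So some element of $G(t_i)$ is strictly better than $m$ against $\nu$, and hence against all nearby beliefs. By compactness, finitely many elements $s^1,\dots,s^p\in G(t_i)$ suffice for all of $\mathcal B$.

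The vectors $\big(U(s^l,\nu)-U(m,\nu)\big)_{l\le p}$ with $\nu\in\mathcal B$ thus form a compact convex set disjoint from the non-positive orthant. Strict separation yields a probability vector whose inner product with these vectors has a positive minimum. A nearby rational probability vector has the same property. □

**Lemma 4.** *The mechanism $H_\kappa$ is bounded.*

**Proof.** Fix $t_i$, and write $m\preceq m'$ if $U(m,\nu)\le U(m',\nu)$ for all $\nu$ held in $H_\kappa$. Call $b\in Y$ *useful* if $B(b)>0$ for some such $\nu$. Let $L\subseteq M_i$ consist of the messages whose last component is useful.

The lottery $y(t_i)$ is useful, and $B(y(t_i))\ge0$ for all $\nu$. By (2), replacing a last component that is not useful by $y(t_i)$ never lowers the utility. So every message is below an element of $L$. By Zorn's Lemma it now suffices to show that every non-empty chain in $L$ has an upper bound in $L$.

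A chain is countable, so it has a cofinal sequence $m^1\preceq m^2\preceq\cdots$. Passing to a subsequence, we may assume that the components $c,d,a,b$ are constant and that $(r^l,x^l)$ converges to some $(r,x)\in K^2$. By continuity, the limit $m\in\overline M_i$ satisfies $U(m^l,\nu)\le U(m,\nu)$ for all $l$ and $\nu$.

If $x>0$, then $m\in L$. If $r=0$, then $x$ is irrelevant and setting $x=1$ gives an upper bound in $L$.

In the remaining case $r^l=r>0$ for large $l$, and $0<x^l\to0$. Choose $\nu$ with $B(b)>0$. By (2), $U(m^l,\nu)-U(m,\nu)$ is a fixed positive multiple of $\varepsilon x^lB(b)-O((x^l)^2)$. This is positive for large $l$, so this case cannot occur. □

We can now prove the first theorem.

**Theorem 1.** *Suppose the skeleton is a certificate for $f$. Let $R(t_i)$ be the set of plain messages in $M_i$ whose claim lies in $S^\infty(t_i)$. For all sufficiently small $\kappa>0$ the following hold in $H_\kappa$.*

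*(i) For every $\phi$ between $br^g$ and $msd^l$ we have $T_\phi^\omega=T_\phi^\infty=R$.*

*(ii) Every term of a sound sequence that is a fixpoint of $T_{msd^l}$ equals $R$.*

*(iii) $H_\kappa$ is countable, total, bounded and proper, and it implements $f$.*

**Proof.** The sets of beliefs in the skeleton are compact. So there is $\gamma>0$ such that

- if $c\in S^k(t_i)\setminus S^{k+1}(t_i)$ and $\mu$ is a belief of $t_i$ held in $S^k$, then $V(d,\mu)\ge V(c,\mu)+\gamma$ for some $d\in D_i$,
- the inequalities in **C2** hold with margin $\gamma$.

Take $\kappa<\gamma$.

*Step 1. Let $\nu$ be a plain belief of $t_i$ with $\nu^\circ$ held in $S^\infty$. In $\overline H_\kappa$, all elements of $R(t_i)$ are best responses to $\nu$, and no message with $r>0$ is.*

By **C1**, all claims in $S^\infty(t_i)$ have the same value $v$ against $\nu^\circ$. Each objection has value at most $v-\gamma$. Each other claim was removed at some stage, so against $\nu^\circ$ it is worse than some objection. By (3), every message therefore yields at most $v-(\gamma-\kappa)r^2$, while the elements of $R(t_i)$ yield $v$.

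*Step 2. For finite $k$, the claim of a plain message in $\overline T^{\,k}(t_i)$ lies in $S^k(t_i)$.*

This is clear for $k=0$. Let $m\in\overline T^{\,k+1}(t_i)$ be plain, with claim $c$. It is a best response to some $\nu$ held in $\overline T^{\,k}$. By Lemma 1, $\nu$ is plain. By the induction hypothesis, $c\in S^k(t_i)$ and $\nu^\circ$ is held in $S^k$.

If $c\notin S^{k+1}(t_i)$, some objection $d$ is better than $c$ by at least $\gamma$ against $\nu^\circ$. By (3), a message with objection $d$ and $r=1$ then improves on $m$ by at least $\gamma-\kappa$, a contradiction.

*Step 3. Choose a finite $k_0$ with $S^{k_0}=S^\infty$. Every message in $\overline T^{\,k_0+l}(t_i)$ with $r>0$ has $x\le3^{-l}$.*

This is clear for $l=0$. Let $m\in\overline T^{\,k_0+l+1}(t_i)$ have $r>0$. It is a best response to some $\nu$ held in $\overline T^{\,k_0+l}$. By Steps 1 and 2, $\nu$ is not plain. The induction hypothesis gives $W'\le3^{-l}W$, so $x\le3^{-l-1}$ by Lemma 1.

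*Step 4. Conclusion.*

All messages of $H_\kappa$ have $x>0$. So Steps 2 and 3 give
$$M_i\cap\bigcap_{k<\omega}\overline T^{\,k}(t_i)\subseteq R(t_i).\tag{5}$$
By Step 1 and transfinite induction, every term of a sound sequence in $H_\kappa$ includes $R$. By Note 1 it is also saturated.

If $\phi$ lies between $br^g$ and $msd^l$, the iterations of $T_\phi$ form a sound sequence. Lemma 3 gives, by induction, $T_\phi^k\subseteq\overline T^{\,k}$ for all finite $k$. Together with (5) this proves (i).

If $G$ is as in (ii), Lemma 3 shows that $G\subseteq\overline T^{\,k}$ implies $G\subseteq\overline T^{\,k+1}$. So $G=R$ by (5).

Finally, on plain messages $g$ agrees with $h$, and $R(t_i)$ omits the messages with $r>0$. So (iii) follows from (i), **C1** and Lemmas 2 and 4. □

To apply this theorem we need to extract certificates from arbitrary mechanisms.

**Lemma 5.** *Let $H$ be any mechanism, let $C_i\subseteq M_i$ be finite sets, and let $C$ be the corresponding restriction. Suppose that $G\subseteq C$ has non-empty components and that*

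*(a) $g(c)=f(t)$ for all $t\in\Theta^*$ and $c\in G(t)$,*

*(b) for each type $t_i$, all elements of $G(t_i)$ are best responses to all beliefs held in $G$, while some $\hat m(t_i)\in M_i$ is a best response to none of them,*

*(c) every post-fixpoint of $T$ included in $C$ is included in $G$.*

*Then $f$ has a certificate.*

**Proof.** Put $C^0:=C$ and $C^{k+1}:=T(C^k)$. By (b) each $C^k$ includes $G$. By (c) and finiteness, the sequence reaches $G$ in finitely many steps.

Let $p_i$ be the average of the messages $\hat m(t_i)$ over $t_i\in\Theta_i$. Consider the mixtures
$$(1-\lambda)m+\lambda p_i,\qquad m\in M_i,\ \lambda\in(0,1].$$
By (b), for every type $t_i$ and every belief held in $G$, each of these mixtures is strictly worse than the elements of $G(t_i)$.

Suppose $c\in C^k(t_i)\setminus C^{k+1}(t_i)$. Against each belief held in $C^k$ some message is strictly better than $c$, and hence so is one of the above mixtures, with $\lambda$ small. These beliefs form a compact set, so finitely many mixtures suffice.

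Let $D_i$ consist of $p_i$ and the mixtures so chosen for all $k$, $t_i$ and $c$, regarded as new symbols. Define $h$ by the multilinear extension of $g$. By induction $G\subseteq S^k\subseteq C^k$ for all $k$. So $S^\infty=G$, and **C1** and **C2** hold. □

**Theorem 2.** *In every environment satisfying **N**, the following are equivalent for a social choice function $f$.*

*(i) $f$ is implemented by a proper mechanism in which every type has a best response to every belief held in $T^\infty$.*

*(ii) $f$ has a certificate.*

*(iii) $f$ is implemented by a proper, countable, total and bounded mechanism.*

**Proof.** Theorem 1 shows that (ii) implies (iii), and (iii) clearly implies (i).

Assume (i), and let $\nu$ be a belief of $t_i$ held in $T^\infty$. It has a best response, which lies in $T^\infty(t_i)$ by Note 1. All elements of $T^\infty(t_i)$ yield the same utility $\mathbb E_\nu u_i(f(t),t)$ against $\nu$. Hence
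$$\text{the set of best responses to }\nu\text{ is exactly }T^\infty(t_i).\tag{6}$$

Choose $c(t_i)\in T^\infty(t_i)$ for each type. Put $C_i:=\{c(t_i)\mid t_i\in\Theta_i\}$ and $G(t_i):=C_i\cap T^\infty(t_i)$. In Lemma 5, condition (a) holds because $f$ is implemented. Condition (b) follows from (6) and properness, and (c) from Tarski's Fixpoint Theorem. So (ii) holds. □

Properness is automatic when $\Theta^*=\Theta_1\times\dots\times\Theta_n$ and $f$ depends on the type of every player. Indeed, if $T^\infty(t_i)=M_i$, then $T^\infty(t_i')\subseteq T^\infty(t_i)$ for all $t_i'\in\Theta_i$, and so $f(t_i',\cdot)=f(t_i,\cdot)$.

## 5 Consequences

We now replace certificates by conditions of the kind familiar from the work on unrestricted mechanisms.

### 5.1 Incomplete information

Assume that $\Theta^*=\Theta_1\times\dots\times\Theta_n$ and that each player has at least two types. Call $f$ **responsive** if $t_i\ne t_i'$ implies $f(t_i,\cdot)\ne f(t_i',\cdot)$.

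A **test** for player $i$ is a map $y:\Theta_{-i}\to\Delta Z$ such that
$$\mathbb E_\pi u_i(y(t_{-i}),t)\le\mathbb E_\pi u_i(f(t),t)\quad\text{for all }t_i\in\Theta_i\text{ and }\pi\in\Lambda(t_i).$$
A **deception** is a restriction $\beta$ of the direct mechanism $(\Theta_1,\dots,\Theta_n,f)$ with $t_i\in\beta(t_i)$ for all types. It is truthful if all its components are singletons.

We call $f$ **strictly monotonic** if for every non-truthful deception $\beta$ there are a type $t_i$ and $t_i'\in\beta(t_i)\setminus\{t_i\}$ with the following property: for each belief $\nu$ of $t_i$ held in $\beta$, some test $y$ satisfies
$$\mathbb E_\nu u_i(y(m_{-i}),t)>\mathbb E_\nu u_i(f(t_i',m_{-i}),t).$$
This adapts to our setting the strict robust monotonicity of [BM11] and the interim rationalizable monotonicity used in [OT12].

**Theorem 3.** *Under the above assumptions, a responsive function is implemented by a total mechanism iff it is strictly monotonic. In that case it has a certificate, so all conclusions of Theorem 1 apply.*

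**Proof.** Suppose a total mechanism implements $f$, and choose $c(t_i)\in T^\infty(t_i)$ for each type. By (6), for each message $m_i$ the map $t_{-i}\mapsto g(m_i,c(t_{-i}))$ is a test.

Suppose that a non-truthful deception $\beta$ violates the condition, and let $G(t_i):=c(\beta(t_i))$. For each $t_i'\in\beta(t_i)\setminus\{t_i\}$ there is a belief of $t_i$ held in $\beta$ against which no test is better than $f(t_i',\cdot)$. So $c(t_i')$ is a best response to the image of this belief in $G$. By (6), $c(t_i)$ is a best response to the image of a truthful belief.

So $G$ is a post-fixpoint, and $G\subseteq T^\infty$. Hence $c(t_i')\in T^\infty(t_i)$ for some $t_i'\ne t_i$, which contradicts responsiveness.

Conversely, let $f$ be strictly monotonic. Extend the direct mechanism by allowing the tests as additional messages. If only player $i$ sends a test $y$, the outcome is $y(m_{-i})$. If several players send tests, it is $e$. We apply Lemma 5 with $C_i:=\Theta_i$ and with $G$ the truthful deception. Condition (a) is clear.

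Apply strict monotonicity to the deception that adds a single $t_i'\ne t_i$ to $G(t_i)$. Against every belief held in $G$, the message $t_i'$ is then worse for $t_i$ than some test, and no test is better than $t_i$. This gives (b).

The union of $G$ with a post-fixpoint included in $C$ is both a post-fixpoint and a deception. By strict monotonicity it is truthful, which gives (c). □

### 5.2 Complete information

Assume now complete information. Let $F$ assign to each state a finite non-empty set of lotteries. Functions are the special case of singletons.

We call $F$ **Maskin monotonic** if, whenever $p\in F(\theta')\setminus F(\theta)$, there are a player $i$ and a lottery $y$ with
$$u_i(y,\theta')\le u_i(p,\theta')\quad\text{and}\quad u_i(y,\theta)>u_i(p,\theta).$$
It satisfies **no worst alternative** (NWA) if for all $i$, $\theta$ and $p\in F(\theta)$ some lottery is strictly worse than $p$ for player $i$ in $\theta$.

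**Lemma 6.** *Let $n\ge3$, and let $F$ be Maskin monotonic and satisfy NWA. There is a skeleton in which the claims of each player are the pairs $(\theta',p)$ with $p\in F(\theta')$, a unanimous claim $(\theta',p)$ yields $p$, and the following hold in every state $\theta$.*

*(a) Against a belief over $C_{-i}$ that gives probability at most $1/2$ to $(c,\dots,c)$, some objection is strictly better for player $i$ than $c$.*

*(b) If $c=(\theta',p)$ and $p\notin F(\theta)$, then there is a player $i$ for whom, against every belief over $C_{-i}$, some objection is strictly better than $c$.*

*(c) If $c=(\theta,p)$, then for each player $c$ is the unique best response to $(c,\dots,c)$.*

**Proof.** For $c=(\theta',p)$ let $L_i(c)$ be the set of lotteries strictly worse than $p$ for $i$ in $\theta'$. It is relatively open and, by NWA, non-empty. Choose $w_i(c)\in L_i(c)$ with full support.

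If all players but $i$ claim $c$ and player $i$ makes another claim, let the outcome be $w_i(c)$. This is unambiguous because $n\ge3$. At the other non-unanimous profiles of claims let the outcome be $e$.

Call a map $d:C_{-i}\to\Delta Z$ *admissible* if $d(c,\dots,c)\in L_i(c)$ for every $c$. The objections will be admissible maps. The outcome is $d(c_{-i})$ if only player $i$ objects, and $e$ if several players do. This ensures (c).

Fix $\theta$, $i$ and $c=(\theta',p)$, and let $z$ be a best outcome for $i$ in $\theta$. Consider a belief that gives $(c,\dots,c)$ probability less than 1. Define
$$d(c_{-i}):=\begin{cases}(1-\lambda')p+\lambda'w_i(c)&\text{if }c_{-i}=(c,\dots,c),\\(1-\lambda)h(c,c_{-i})+\lambda z&\text{otherwise.}\end{cases}$$
This map is admissible for small $\lambda,\lambda'>0$. In the second case $h(c,c_{-i})$ has full support, so by **N** it is strictly worse than $z$. Hence $d$ is strictly better than $c$ against this belief when $\lambda'$ is small enough relative to $\lambda$.

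If $p\notin F(\theta)$, take $i$ and $y$ from Maskin monotonicity. Mixing a little of $w_i(c)$ into $y$ gives an element of $L_i(c)$ that is still better than $p$ for $i$ in $\theta$. So for this player some admissible map is strictly better than $c$ even when $(c,\dots,c)$ has probability 1.

The sets of beliefs in (a) and (b) are compact, so finitely many admissible maps suffice. Take these as the objections. □

The equivalence of (i) and (ii) in the next theorem is essentially the result of [BMT11] for responsive functions. What is new is (iii).

**Theorem 4.** *Assume complete information and $n\ge3$. For an injective function $f$ that satisfies NWA, the following are equivalent:*

*(i) $f$ is implemented by some mechanism,*

*(ii) $f$ is Maskin monotonic,*

*(iii) $f$ is implemented by a mechanism with all the properties in Theorem 1.*

**Proof.** Assume (i). Suppose that for states $\theta'$, $\theta$ and $p=f(\theta')$ there are no $i$ and $y$ as in the definition of Maskin monotonicity. Each message rationalizable in $\theta'$ is a best response to a belief against which it yields $p$. It then remains a best response to the same distribution of messages in $\theta$. By Tarski's Fixpoint Theorem $T^\infty(\theta')\subseteq T^\infty(\theta)$, so $f(\theta)=p$. This proves (ii).

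Assume (ii), and take the skeleton of Lemma 6. In state $\theta$, consider a claim other than $(\theta,f(\theta))$. By injectivity and (b), the first application of $S$ removes it for some player. By (a), the second removes it for all the others. By (c), the true claim stays and **C2** holds. So the skeleton is a certificate, and Theorem 1 gives (iii).

Clearly (iii) implies (i). □

Suppose in addition that any two states differ in some player's preferences over lotteries. Then, as in [AS91], full support makes monotonicity automatic. Indeed, for $\theta\ne\theta'$ assumption **N** yields a player $i$ and a vector $v$ with coordinate sum 0 such that $u_i(v,\theta')\le0<u_i(v,\theta)$. One takes $y=p+\lambda v$ with $\lambda>0$ small. Full support also implies NWA.

The injective functions with full-support values are dense. So on such domains, for $n\ge3$, *every* social choice function is arbitrarily close to one that satisfies (iii). No fines are needed.

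The construction also gives a version of Maskin's theorem.

**Theorem 5.** *Assume complete information and $n\ge3$, and let $F$ be finite-valued and satisfy NWA. Then $F$ is Maskin monotonic iff there is a countable, total and bounded mechanism in which, for each state $\theta$, the set of lotteries induced by the mixed Nash equilibria is $F(\theta)$.*

**Proof.** Necessity is the usual argument. An equilibrium in $\theta'$ with outcome $p$ remains an equilibrium in $\theta$ unless some deviation yields a lottery $y$ as in the definition of Maskin monotonicity.

For sufficiency take the skeleton of Lemma 6. By compactness, the strict inequalities in (a)–(c) hold with a common margin $\gamma>0$. Take $\kappa<\min(\gamma,1/n)$. By Lemmas 2 and 4, $H_\kappa$ is total and bounded. By (c) and (3), plain messages with the common claim $(\theta,p)$ form an equilibrium in $\theta$. So each $p\in F(\theta)$ is obtained.

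Now consider any mixed equilibrium in $\theta$. By Lemma 2, Lemma 1 applies to every message in its supports. Suppose that one of these messages is not plain. Then $W>0$ for all the other players, so their messages are not plain either, and hence $W>0$ for every player.

Let $s>0$ be the supremum of $x$ over all messages in the supports. Lemma 1 gives $x\le s^2/3\le s/3$ for each of them, a contradiction. So all messages used are plain.

By (a) and (3), if player $i$ uses the claim $c$, then the others all claim $c$ with probability above $1/2$. So each player uses only one claim, and it is the same claim $(\theta',p)$ for all. By (b) and (3), $p\in F(\theta)$. □

### 5.3 The number of rounds

The infinite elimination in Theorem 1 cannot in general be avoided.

**Theorem 6.** *Assume complete information. Suppose that in state $\theta$ all players have the same utility function $u$, and that $u(f(\theta'))>u(f(\theta))$ for some $\theta'$. Let $H$ implement $f$.*

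*(i) The function $u\circ g$ has no maximum. So $H$ is neither finite nor compact with continuous $g$.*

*(ii) If $H$ is total, then for every sound sequence $(G^\alpha)$ and every finite $k$ there is $m\in G^k(\theta)$ with $u(g(m))\ge u(f(\theta'))$.*

**Proof.** (i) A maximizer is a Nash equilibrium in $\theta$, so it lies in $T^\infty(\theta)$ and yields $f(\theta)$. But $f(\theta')$ is also a value of $g$, and it is better.

(ii) For $k=0$ take any $m\in T^\infty(\theta')$. Given a suitable $m\in G^k(\theta)$, let the players in turn replace their messages by best responses to the current messages of the others. The common utility does not fall. By Note 1 each new message lies in the corresponding component of $G^{k+1}\subseteq G^k$. After $n$ replacements the profile lies in $G^{k+1}(\theta)$. □

For an example take $n\ge3$, two outcomes $z,z'$ and two states. Everybody has utility 1 for $z$ and 0 for $z'$ in $\theta$, and the reverse in $\theta'$. Let $f$ give $z$ probability $1/3$ in $\theta$ and $2/3$ in $\theta'$.

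By Theorem 4, a total mechanism implements $f$ in $\omega$ rounds. By Theorem 6, in every total mechanism that implements $f$, an error of at least $1/3$ in this probability survives every finite number of rounds.

### 5.4 Other notions of rationality

Finally, if we do not insist on boundedness, the range of admissible notions of rationality can be extended to point beliefs and to dominance by pure messages.

**Theorem 7.** *If $f$ has a certificate, then there are a countable total mechanism and a restriction $R'$ with non-empty components such that $g=f(t)$ on $R'(t)$ for all $t\in\Theta^*$, and*
$$T_\phi^\omega=T_\phi^\infty=R'\quad\text{for every }\phi\text{ between }pbr^g\text{ and }sd^g.$$

**Proof.** Take $H_\kappa$ from Theorem 1, and use as messages the finite mixtures over $M_i$ with rational weights. A belief over these mixtures induces a belief in $H_\kappa$ with the same expected utilities, so the new mechanism is total.

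Let $R'(t_i)$ consist of the mixtures over $R(t_i)$. They yield $f$, and they are best responses to all beliefs held in $R'$, including the point beliefs. So $R'\subseteq T_\phi^\alpha$ for all $\alpha$.

Let $E^k$ be the restriction of $H_\kappa$ with components $M_i\cap\overline T^{\,k}(t_i)$. It includes $R$, and it is saturated by Lemma 2 and Note 1. We show by induction that all mixtures in $T_\phi^k(t_i)$ are supported in $E^k(t_i)$.

This is clear for $k=0$. Assume it for $k$, and let $\sigma\in T_\phi^k(t_i)$ put positive weight on some $m\notin E^{k+1}(t_i)$. By Lemma 3, a rational mixture $\tau$ strictly dominates $m$ on $E^k$. Replacing $m$ by $\tau$ in $\sigma$ gives a single message of the new mechanism that strictly dominates $\sigma$ on $T_\phi^k$. So $\sigma$ is removed.

By (5) we conclude that $T_\phi^\omega\subseteq R'$. □

Under complete information each state turns this mechanism into a strategic game. For monotonic properties, [Apt07a, Theorem 1] identifies the outcome of $T_\phi$ in such a game with the strategies that can be chosen under common knowledge, or true common belief, of $\phi$-rationality (see also [AZ10]).

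So a designer who has a certificate for $f$ need not know which notions the players use. It is enough that each uses a monotonic notion between best response to a point belief and global strict dominance, and that their rationality in these senses is common knowledge among them. The outcome is then the one prescribed by $f$.
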